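\documentclass[3p]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\def\Tr{\mathrm{Tr}\,}
\def\per{\mathrm{per}}
\def\D{\mathbf{D}}
\def\V{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limits of the diffusion method for the complex Ginibre ensemble with a source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the complex Ginibre ensemble with an external source, the diffusion method turns the averaged product of $k$ squared moduli of characteristic polynomials into an integral over $2k^2$ real variables. We ask how far this can be reduced. Among exact formulas whose integrand factorizes over direct sums of sources and is a polynomial of degree $O(N)$ in the integration variables, the least number of variables at distinct arguments is $k^2+(k-1)^2$. At distinct real arguments it is $k^2$ for normal sources and $2k-1$ for hermitian ones. Two further results assume nothing about the shape of a formula. With $k$ part of the input, exact evaluation of the average is \#P-hard even for diagonal sources. Under the exponential time hypothesis, for large fixed $k$ and general sources, the best exponent of the running time is of order $k^2$.
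\end{abstract}

\maketitle

\section{Introduction}

Exact calculations with characteristic polynomials usually make two reductions. A duality replaces the large random matrix by a small one, and the small integral then collapses to a determinant. This paper shows where the process has to stop for the complex Ginibre ensemble with an external source. The object of study is
\begin{align}
\label{F}
	F_t(X) = \Big\langle \prod_{i=1}^k \big|\det (z_i - X - \sqrt{t}\, G)\big|^2 \Big\rangle_G ,
\end{align}
where the source $X$ is a fixed $N\times N$ matrix and $G$ has independent standard complex gaussian entries. The usual scaling is $t=\tau/N$.

Without a source both reductions are known. A dual integral goes back to Nishigaki and Kamenev \cite{NK}, and Akemann and Vernizzi \cite{AV} found
\begin{align}
\label{AV}
	F_1(0) = \frac{\prod_{j=1}^k (N+j-1)!}{\prod_{i<j}|z_i-z_j|^2}\, \det \left[ \sum_{l=0}^{N+k-1} \frac{(z_i \bar z_j)^l}{l!} \right]_{i,j=1}^k .
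\end{align}
Both are also available for the GUE with any hermitian source. There the dual integrand \cite{BH,DES} depends on $k$ eigenvalues only, and the result is a $k\times k$ determinant of one-dimensional integrals.

For \eqref{F} with a general source, the first reduction was made by Grela \cite{GRELA}, after the case $k=1$ had been treated in \cite{BGNTW}. His diffusion method gives an integral over a complex $k\times k$ matrix, that is, over $2k^2$ real variables. Liu and Zhang \cite{LZ} extended it to correlated, real and quaternion entries. Serebryakov and Simm \cite{SS} reached related dualities by character expansions, and the subject is reviewed in \cite{FOR}. Local eigenvalue statistics with a source have determinantal large $N$ limits in the cases studied in \cite{LZ,ASS}. One may therefore hope for an exact analogue of \eqref{AV}, or at least for an integral over $O(k)$ variables. We know of no earlier result ruling this out.

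We give obstructions of two kinds. The first is unconditional. It concerns formulas with an arbitrary weight, whose integrand factorizes over direct sums of sources and is a polynomial of degree $O(N)$ in the integration variables. The least number of variables is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
sources & arguments $z_1,\dots,z_k$ & least number of variables\\
\hline
arbitrary & distinct & $k^2+(k-1)^2$\\
arbitrary & multiplicities $m_1,\dots,m_r$, $r\ge 2$ & $1+2\big(k^2-\sum_a m_a^2\big)$\\
arbitrary & all equal & $k$\\
normal & distinct and real & $k^2$\\
hermitian & distinct and real & $2k-1$\\
\hline
\end{tabular}
\end{center}

The second kind concerns all exact algorithms. When $k$ is part of the input, computing \eqref{F} is \#P-hard already for diagonal sources, whereas \eqref{AV} and its GUE counterpart take polynomial time. For fixed $k$ the dual integral gives an algorithm whose running time has exponent $O(k^2)$. Under the exponential time hypothesis this order is optimal for large $k$ and general sources.

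The paper is organized in the following way. Sec.~2 defines the class of formulas and develops the tools. Sec.~3 shows that closed diffusion equations for block determinants always lead to formulas of this class. Sec.~4 contains four calculations, each ending with one of the theorems.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Splitting method}

Let $Z=\mathrm{diag}(z_1,\dots,z_k)$. For square matrices $X,Y$ of equal size and a complex $k\times k$ matrix $B$ we put
\begin{align}
\label{D}
	\D(X,Y;B) = \det \begin{pmatrix} Z\otimes 1 - 1\otimes X & -B^\dagger\otimes 1\\ B\otimes 1 & Z^\dagger\otimes 1 - 1\otimes Y\end{pmatrix}, \qquad \D(X;B)=\D(X,X^\dagger;B).
\end{align}
Write $\Delta_M=\sum_{ij}\partial_{M_{ij}}\partial_{\bar M_{ij}}$. Let $\langle\cdot\rangle_t$ be the average over $B$ with independent centered complex gaussian entries of variance $\langle|B_{ij}|^2\rangle_t=t$. We take from \cite[Sec.~4.2]{GRELA} (see also \cite[Theorem 2.4]{LZ}) the identities
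\begin{align}
\label{dual}
	\Delta_X \D(X;B)=\Delta_B \D(X;B), \qquad F_t(X)=\langle \D(X;B)\rangle_t ,
\end{align}
which hold for all $N$, $Z$, $X$ and $t>0$.

We first say what a competing formula is. Fix $Z$ and one of three classes of sources: all matrices, normal matrices or hermitian matrices. A \emph{representation of type $(d,p,q)$} at size $N$ consists of the following data.
\begin{itemize}
	\item An associative complex algebra $\mathcal A$ of dimension $q$.
	\item For each source $X$ of size at most $N$, a polynomial $K(X)\in\mathcal A[\lambda_1,\dots,\lambda_d]$ of degree at most $p$. We require $K(X\oplus X')=K(X)K(X')$ whenever the total size is at most $N$.
	\item A linear functional $\mathcal I$ on $\mathcal A[\lambda_1,\dots,\lambda_d]$ such that $F_t(X)=\mathcal I(K(X))$ for all sources of size $N$.
\end{itemize}
These data may depend on $N$, $t$ and $Z$ in any way. Given variances $t=t_N>0$, for instance $t_N=\tau/N$, a \emph{$d$-dimensional formula} is a sequence of representations, one for each $N$, with $d$ fixed, $p\le N^{1+o(1)}$ and $q\le N^{o(1)}$. Since
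\begin{align}
\label{mult}
	\D(X\oplus X',Y\oplus Y';B)=\D(X,Y;B)\,\D(X',Y';B),
\end{align}
the duality \eqref{dual} is a formula of type $(2k^2,2kN,1)$.

To bound $d$ from below we split the source into two halves. Let $\V_n$ be the complex linear span of the polynomials $B\mapsto\D(X;B)$, where $X$ runs over the sources of size $n$ in the chosen class. If a family depending polynomially on real parameters lies in $\V_n$, then so do its coefficients. In particular $1\in\V_1$, because $1$ is the coefficient of $x^{2k}$ in $\D(x;B)$ for real $x$. By \eqref{mult} we have $\V_n\V_{n'}\subset\V_{n+n'}$, and so $\V_n\subset \V_{n+1}$.

Take $n=\lfloor N/2\rfloor$ and $n'=N-n$. Regard $F_t(X\oplus X')$ as a matrix whose rows are labelled by the sources $X$ of size $n$ and whose columns are labelled by the sources $X'$ of size $n'$. In a representation of type $(d,p,q)$ its entries are $\mathcal I(K(X)K(X'))$. Each row depends linearly on $K(X)$, so the rank is at most $q\binom{p+d}{d}$.

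By \eqref{dual} and \eqref{mult}, this rank is also the rank of the bilinear form $\langle fg\rangle_t$ on $\V_n\times\V_{n'}$. Suppose that $\V_{n_0}$ contains $\delta$ algebraically independent real-valued polynomials. The monomials of degree at most $\lfloor N/(2n_0)\rfloor$ in these polynomials lie in both $\V_n$ and $\V_{n'}$. They are real and linearly independent, so their Gram matrix is positive definite. Comparing the two counts gives the following bound.

\begin{lemma}
\label{rank}
Suppose that $\V_{n_0}$ contains $\delta$ algebraically independent real-valued polynomials. Then for all $N\ge 2n_0$ and $t>0$, every representation of type $(d,p,q)$ satisfies
\begin{align}
\label{tradeoff}
	q\binom{p+d}{d}\ \ge\ \binom{\lfloor N/(2n_0)\rfloor+\delta}{\delta}.
\end{align}
In particular, every $d$-dimensional formula has $d\ge\delta$.
\end{lemma}

It remains to find out which functions of $B$ can be produced by a choice of sources. First we free $Y$ from the constraint $Y=X^\dagger$. For $X,Y$ of size $n$ put
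\begin{align*}
	X_s=\frac{X+Y^\dagger}{2}+s\,\frac{X-Y^\dagger}{2\mathrm i}, \qquad Y_s=\frac{X^\dagger+Y}{2}-s\,\frac{X^\dagger-Y}{2\mathrm i}.
\end{align*}
For real $s$ we have $Y_s=X_s^\dagger$, and at $s=\mathrm i$ the pair equals $(X,Y)$. The function $\D(X_s,Y_s;B)$ is a polynomial in $s$ of degree at most $2kn$. Lagrange interpolation yields the next statement.

\begin{lemma}
\label{polar}
$\D(X,Y;B)$ is a linear combination of $\D(X_s;B)$, $s=0,\dots,2kn$, with explicit coefficients in $\mathbb Q(\mathrm i)$ depending only on $kn$. If $X$ and $Y$ are diagonal, so are the $X_s$.
\end{lemma}

Our main construction uses non-normal pairs. Let $\zeta_1,\dots,\zeta_r$ be the distinct values among the $z_i$. Let $m_a$ be their multiplicities and $\Pi_a$ the corresponding spectral projectors of $Z$. They cut $B$ into blocks $B_{ba}$ of size $m_b\times m_a$. Choose labels $a(1),\dots,a(n)\in\{1,\dots,r\}$ and arbitrary $n\times n$ matrices $S_1,\dots,S_r$. Define a matrix $T(B)$ by its blocks
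\begin{align}
\label{T}
	T(B)_{vu}=\sum_{b=1}^r (S_b)_{vu}\,\big(B_{b,a(v)}\big)^\dagger B_{b,a(u)}, \qquad u,v=1,\dots,n .
\end{align}
We will obtain $\det(1+T(B))$ from \eqref{D}.

Let $R_a$ be the diagonal $n\times n$ projector onto the indices $u$ with $a(u)=a$. Pick distinct real numbers $\alpha_1,\dots,\alpha_r$, none equal to any $\zeta_a$. Cauchy matrices are invertible, so there are $n\times n$ matrices $C_l,C'_l$ with
\begin{align}
\label{cauchy}
	\sum_{l=1}^r\frac{C_l}{\zeta_a-\alpha_l}=R_a, \qquad \sum_{l=1}^r\frac{C'_l}{\bar\zeta_b-\alpha_l}=S_b \qquad (a,b=1,\dots,r).
\end{align}
Put $\Omega=\mathrm{diag}(\alpha_1,\dots,\alpha_r)\otimes 1_n$, $C=(C_1,\dots,C_r)$ and $C'=(C'_1,\dots,C'_r)$, and let $J$ be a column of $r$ blocks $1_n$. On $\mathbb C^n\oplus\mathbb C^n\oplus\mathbb C^{rn}\oplus\mathbb C^{rn}$ we set
\begin{align*}
	X^{L}=\begin{pmatrix} L&0&0&0\\ 0&L&LC&0\\ LJ&0&\Omega&0\\ 0&0&0&L\end{pmatrix}, \qquad
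	Y^{L}=\begin{pmatrix} L&0&0&LC'\\ 0&L&0&0\\ 0&0&L&0\\ 0&LJ&0&\Omega\end{pmatrix},
\end{align*}
where $L$ is a scalar parameter. Each matrix becomes block triangular after a reordering of the summands. With $g=(\zeta-\Omega)^{-1}$, the resolvents tend as $L\to\infty$ to
\begin{align*}
	(\zeta-X^L)^{-1}\to\begin{pmatrix} 0&0&0&0\\ CgJ&0&-Cg&0\\ -gJ&0&g&0\\ 0&0&0&0\end{pmatrix}, \qquad
	(\zeta-Y^L)^{-1}\to\begin{pmatrix} 0&C'gJ&0&-C'g\\ 0&0&0&0\\ 0&0&0&0\\ 0&-gJ&0&g\end{pmatrix}.
\end{align*}
Let $\hat R$ and $\hat S$ be the limits of the inverses of the upper and lower diagonal blocks in \eqref{D}. The Schur complement formula gives
\begin{align}
\label{schur}
	\lim_{L\to\infty}\frac{\D(X^L,Y^L;B)}{\D(X^L,Y^L;0)}=\det\big(1+(B^\dagger\otimes1)\,\hat S\,(B\otimes 1)\,\hat R\big).
\end{align}
The projectors $P_1,\dots,P_4$ onto the four summands commute with $B\otimes1$ and $B^\dagger\otimes 1$. Moreover
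\begin{align*}
	\hat R=(P_2+P_3)\hat R(P_1+P_3), \qquad \hat S=(P_1+P_4)\hat S(P_2+P_4).
\end{align*}
Using $\det(1+MM')=\det(1+M'M)$, we may therefore replace $\hat R$ by $P_2\hat RP_1$ and $\hat S$ by $P_1\hat SP_2$ in \eqref{schur}. By \eqref{cauchy} these two corners are $E=\sum_a\Pi_a\otimes R_a$ and $\sum_b\Pi_b\otimes S_b$. The limit is thus $\det(1+ME)$, where $M=\sum_b B^\dagger\Pi_bB\otimes S_b$. Since $E$ is a projector, this equals $\det(1+EME)$. On the range of $E$ the operator $EME$ is $T(B)$.

The denominator in \eqref{schur} is a polynomial in $L$ of degree $e=2k(r+2)n$. Its leading coefficient is $\kappa=\prod_i|\det(z_i-\Omega)|^2\neq0$. The numerator is also a polynomial in $L$, so we have proved:

\begin{lemma}
\label{program}
The matrices $X^L,Y^L$ have size $2(r+1)n$, and $\D(X^L,Y^L;B)$ is a polynomial in $L$ of degree at most $e$. Its coefficient of $L^e$ is $\kappa\det(1+T(B))$. By Lemma \ref{polar}, $\det(1+T(B))$ belongs to $\V_{2(r+1)n}$ for the class of all sources.
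\end{lemma}

\subsection{Comments and summary}

The functional $\mathcal I$ may be an integral with any complex weight along any contour. It need only be defined on the span of the $K(X)$, since it can then be extended linearly. The algebra $\mathcal A$ accommodates finite sums of integrals, Grassmann parameters, and derivatives with respect to further parameters, which produce traces of resolvents. A block determinant depending rationally on the $\lambda_i$, for instance through $\lambda_i=e^{\mathrm i\theta_i}$, is covered once its source-independent denominator is moved into $\mathcal I$. Denominators which depend on the source are not covered. The last two examples of Sec.~4 have no such restriction.

The condition on the degree cannot be dropped. The substitution $\lambda_i=\lambda^{(p+1)^{i-1}}$ is multiplicative and is injective on polynomials of degree at most $p$. It turns any representation into one with a single variable and degree $O(p^d)$. Inequality \eqref{tradeoff} accounts for such exchanges.

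The rank argument follows an idea of Nisan \cite{NISAN} and the connection matrices of Freedman, Lov\'asz and Schrijver \cite{FLS}. Equation \eqref{cauchy} is a state-space realization of a rational matrix function, as in linear systems theory. Encoding a polynomial by the cycles of a determinant is due to Valiant \cite{VAL1}. We use the tools in three steps:
\begin{enumerate}
	\item choose a pair $(X,Y)$ for which a wanted function of $B$ is a coefficient of $\D(X,Y;B)$,
	\item return to true sources by Lemma \ref{polar},
	\item either count independent functions and apply Lemma \ref{rank}, or arrange that the gaussian average solves a hard problem.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Relation to the diffusion method}

The method of \cite{GRELA} leaves the choice of a deformation open, so a better choice might close on fewer parameters. Consider any block determinant
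\begin{align}
\label{deform}
	K(X;\lambda)=\det\big(A_0(\lambda)\otimes1+A_1(\lambda)\otimes X+A_2(\lambda)\otimes X^\dagger\big).
\end{align}
Here the $A_j$ are square matrices of any size, independent of $N$, whose entries are polynomials in $\lambda\in\mathbb R^d$. We call $K$ a \emph{closed deformation} if two conditions hold for every $N$. First, $K(X;\lambda_0)=\prod_i|\det(z_i-X)|^2$ for some $\lambda_0$ and all $X$. Second,
\begin{align}
\label{closed}
	\Delta_XK(X;\lambda)=\mathcal D_\lambda K(X;\lambda)
\end{align}
for all $X$ and all $\lambda$ in a nonempty open set. The linear differential operator $\mathcal D_\lambda$ may have any order and any coefficients independent of $X$. If it differentiates some of the spectral arguments, these are counted among the $\lambda_i$.

Fix $N$ and expand $K(X;\lambda)=\sum_\nu c_\nu(X)\lambda^\nu$. Let $\mathcal S$ be the span of the functions $c_\nu$. It is also the span of the functions $K(\,\cdot\,;\lambda)$ with $\lambda$ in any nonempty open set. The right-hand side of \eqref{closed} lies in $\mathcal S$, so $\Delta_X\mathcal S\subset\mathcal S$.

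Now $F_t=e^{t\Delta_X}K(\,\cdot\,;\lambda_0)$, and the exponential series terminates. Hence $F_t=\sum_\nu \iota_\nu c_\nu$ for some numbers $\iota_\nu$. We set $\mathcal I(\lambda^\nu)=\iota_\nu$. The determinant \eqref{deform} is multiplicative under direct sums and has degree $O(N)$, which gives:

\begin{lemma}
\label{closedlemma}
A closed deformation with $d$ parameters yields a $d$-dimensional formula for the class of all sources.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}

We now carry out four calculations.

Example 1 finds the least dimension for arbitrary sources and every configuration of arguments. Example 2 does the same for normal and hermitian sources at distinct real arguments, and draws the consequence for determinantal formulas.

The other two concern computation. Example 3 extracts the permanent from averages with diagonal sources. Example 4 encodes satisfiability so that $k(k-1)$ entries of the dual matrix each carry a block of Boolean variables.

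\subsection{Arbitrary source}

We keep the notation $\zeta_a,m_a,\Pi_a$ and set
\begin{align}
\label{delta}
	\delta(Z)=\begin{cases} k, & r=1,\\ 1+2\big(k^2-\sum_{a}m_a^2\big), & r\ge2.\end{cases}
\end{align}
Call $B$ and $VBU$ \emph{equivalent} if $U$ and $V$ are unitary and commute with $Z$. Conjugating the matrix in \eqref{D} by $\mathrm{diag}(U^\dagger,V)\otimes1$ shows that $\D(X;B)$ is constant on equivalence classes.

We first choose representatives. If $r\ge2$, the graph on $\{1,\dots,k\}$ which joins $i$ and $j$ when $z_i\ne z_j$ is connected. We fix a spanning tree of it, and call $B_{ij}$ a tree entry if $i<j$ and $\{i,j\}$ is an edge of the tree. If $r=1$, there are no tree entries. Let $\Sigma$ be the real vector space of matrices whose blocks $B_{aa}$ are real diagonal and whose tree entries are real. For $r\geq 2$ its dimension is $k+2(k^2-\sum_a m_a^2)-(k-1)$, so $\dim\Sigma=\delta(Z)$ in all cases. Let $\Sigma^\circ\subset\Sigma$ be the open set on which the tree entries are positive and the diagonal of each $B_{aa}$ is positive and strictly decreasing.

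Almost every $B$ is equivalent to a point $\sigma(B)\in\Sigma^\circ$. To find it, take singular value decompositions of the blocks $B_{aa}$, and then conjugate by a diagonal unitary matrix to remove the phases along the tree.

This point is unique. Suppose that $B$ and $B'=VBU$ both lie in $\Sigma^\circ$. Their diagonal blocks have the same singular values and hence coincide. Within each block the singular values are simple and nonzero, so $U$ is diagonal and $V=U^\dagger$. For $r\ge2$, positivity of the tree entries makes $U$ a scalar. In all cases $B'=B$.

Singular vectors of simple nonzero singular values can be chosen smoothly locally, so $\sigma$ is smooth in a neighbourhood of $\Sigma^\circ$ in $\mathbb C^{k\times k}$. Applying the chain rule to $\D(X;B)=\D(X;\sigma(B))$ expresses $\Delta_B\D$ on $\Sigma^\circ$ through a second order operator in the coordinates of $\Sigma$. This operator does not depend on $X$. By \eqref{dual}, the restriction of $\D$ to $\Sigma$ is a closed deformation with $\delta(Z)$ parameters and $\lambda_0=0$. Also,
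\begin{align}
\label{reduced}
	F_t(X)=\int_{\Sigma^\circ}\D(X;B)\,d\rho_t(B),
\end{align}
where $\rho_t$ is the law of $\sigma(B)$.

We turn to the lower bound. Put $H_b=B^\dagger\Pi_bB$ and choose any labels $a_1,\dots,a_n$ and $b_1,\dots,b_n$. In \eqref{T} take $a(u)=a_u$. Let the only nonzero entries of the matrices $S_b$ be $(S_{b_u})_{u+1,u}$, with indices modulo $n$. Give this entry the value $\gamma$ for $u=1$ and the value $1$ otherwise. Then $T(B)$ is block cyclic, and the coefficient of $\gamma$ in $\det(1+T(B))$ is
\begin{align}
\label{words}
	(-1)^{n-1}\,\Tr\big(H_{b_n}\Pi_{a_n}\cdots H_{b_1}\Pi_{a_1}\big).
\end{align}
By Lemma \ref{program} this function lies in $\V=\bigcup_n\V_n$.

Since $\sum_a\Pi_a=1$ and $\Pi_a\Pi_{a'}=\delta_{aa'}\Pi_a$, the trace of any word in the $\Pi_a$ and $H_b$ is a constant or a linear combination of the functions \eqref{words}. Its complex conjugate is the trace of the reversed word. Hence the real and imaginary parts of all these traces lie in $\V$. We call this family $\Phi$.

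We use the theorem of Specht and Wiegmann \cite{WIEG,PROC}: two tuples of hermitian $k\times k$ matrices which give the same trace for every word are simultaneously unitarily similar. Suppose that all functions in $\Phi$ agree at $B$ and $B'$. Then some unitary $U$ commutes with every $\Pi_a$ and satisfies $B'^\dagger\Pi_bB'=(BU)^\dagger\Pi_b(BU)$ for every $b$. The $b$-th block rows of $B'$ and $BU$ thus differ by a unitary $m_b\times m_b$ factor on the left. So $B'$ is equivalent to $B$, and $\Phi$ separates the points of $\Sigma^\circ$.

By Hilbert's basis theorem, the ideal generated by the polynomials $\varphi(B)-\varphi(B')$, $\varphi\in\Phi$, is generated by finitely many of them. Hence finitely many members of $\Phi$ define an injective polynomial map on $\Sigma^\circ$, and they all lie in one space $\V_{n_0}$. Near a point where the differential of this map has maximal rank, the rank is constant. The constant rank theorem and injectivity force it to equal $\delta(Z)$. So $\delta(Z)$ of these real polynomials have independent differentials at a point, and they are algebraically independent. Lemmas \ref{rank} and \ref{closedlemma} complete the proof of our first result.

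\begin{theorem}
\label{thm1}
Fix $z_1,\dots,z_k\in\mathbb C$ and any variances $t_N>0$. For the class of all sources, the least dimension of a formula for \eqref{F}, in the sense of Sec.~2, is the number $\delta(Z)$ of \eqref{delta}. This is also the least number of parameters of a closed deformation. For distinct arguments $\delta(Z)=k^2+(k-1)^2$.
\end{theorem}

For $k=1$, formula \eqref{reduced} is the radial integral of \cite{BGNTW,GRELA}. In general it only removes an evident symmetry, which for distinct arguments consists of $2k-1$ phases. The new statement is that no further variable can be removed, whatever the weight and however large the blocks of the determinant.

\subsection{Normal and hermitian sources}

Here the $z_i$ are real and distinct. Put $f(x)=\prod_i(z_i-x)$ and $f_i(x)=f(x)/(z_i-x)$. The $f_i$ form a basis of the polynomials of degree less than $k$. For scalars $x,y$, the Schur complement and Cauchy--Binet formulas give
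\begin{align*}
	\D(x,y;B)=\sum_{|I|=|I'|}|\det B_{I'I}|^2\prod_{i\notin I}(z_i-x)\prod_{j\notin I'}(z_j-y),
\end{align*}
where $B_{I'I}$ is the submatrix with rows $I'$ and columns $I$. Every term with $I\neq\emptyset$ has degree less than $k$ in each of $x$ and $y$. Therefore
\begin{align}
\label{curve}
	\D(x,y;B)=f(x)f(y)+\sum_{i,j=1}^k\varphi_{ji}(B)f_i(x)f_j(y), \qquad \varphi_{ji}(B)=|B_{ji}|^2+O(\|B\|^4),
\end{align}
with real-valued polynomials $\varphi_{ji}$. These are algebraically independent, because the lowest homogeneous part of a relation among them would be a relation among the $|B_{ji}|^2$.

For the class of normal sources, Lemma \ref{polar} and \eqref{curve} show that all $k^2$ functions $\varphi_{ji}$ lie in $\V_1$. So Lemma \ref{rank} applies with $n_0=1$ and $\delta=k^2$. Conversely, diagonalizing a normal $X$ by a unitary matrix gives
\begin{align*}
	F_t(X)=\Big\langle\det\Big(f(X)f(X^\dagger)+\sum_{i,j}\varphi_{ji}(B)f_i(X)f_j(X^\dagger)\Big)\Big\rangle_t .
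\end{align*}
With the $\varphi_{ji}$ as integration variables, this is a representation of type $(k^2,N,1)$.

For hermitian sources we set $y=x$ and write $\D(x,x;B)=f(x)^2+\sum_{l=0}^{2k-2}\psi_l(B)x^l$. The $\psi_l$ lie in $\V_1$. The products $f_if_j$ span all polynomials of degree at most $2k-2$, so $\psi$ is the image of $\varphi$ under a surjective real linear map. Hence the $2k-1$ functions $\psi_l$ are real and algebraically independent, and Lemma \ref{rank} applies again. The matching formula is $F_t(X)=\langle\det(f(X)^2+\sum_l\psi_lX^l)\rangle_t$.

\begin{theorem}
\label{thm2}
Fix distinct real $z_1,\dots,z_k$ and any variances $t_N>0$. The least dimension of a formula for \eqref{F}, in the sense of Sec.~2, is $k^2$ for normal sources and $2k-1$ for hermitian sources.
\end{theorem}

We compare this with \eqref{AV}. The notion of a $d$-dimensional formula makes sense for any function of the source. Dimensions add under products, by taking tensor products of the algebras and disjoint variables. A finite sum needs only the largest of the dimensions, by taking direct sums of the algebras.

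Suppose now that $F_t$ is a source-independent multiple of a $k\times k$ determinant, or of a $2k\times2k$ Pfaffian, whose entries have $d_0$-dimensional formulas. Then $F_t$ has a formula of dimension $kd_0$. For normal sources Theorem \ref{thm2} forces $d_0\ge k$, so no kernel of fixed dimension works for all $k$. One-dimensional entries, as in the GUE, are impossible for every $k\ge2$ even if the source is hermitian.

\subsection{Permanent from a diagonal source}

From now on $z_i=i$ for $i=1,\dots,k$. The variance $t$ is rational and the entries of $X$ lie in $\mathbb Q(\mathrm i)$, so $F_t(X)$ is rational. We use Valiant's theorem \cite{VAL2} that computing the permanent of a matrix with entries $0$ and $1$ is \#P-hard. Let $W$ be such a matrix of size $n$, and take $k=n+1$.

Given a $k\times k$ matrix $\mu$ of positive integers, we form diagonal matrices $X,Y$ whose pairs of entries $(X_{ll},Y_{ll})$ are
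\begin{itemize}
	\item $(z_i,z_j)$, repeated $\mu_{ji}-1$ times, for all $i,j\le k$,
	\item $(z_i,L)$ for each $i\le n$, and $(L,z_j)$ for each $j\le n$.
\end{itemize}
Their size is $N=2n+\sum_{i,j}(\mu_{ji}-1)$. The average $\langle\D(X,Y;B)\rangle_t$ is a polynomial of degree at most $kN$ in $t$ and at most $2kn$ in $L$. By Lemma \ref{polar} and interpolation, all its coefficients can be computed from polynomially many values of \eqref{F} at diagonal sources.

By \eqref{mult}, $\D(X,Y;B)$ is a product of $N$ factors \eqref{curve}, and $f(x)f(y)=0$ in each of them. Write $B=\sqrt t\,B'$ and $h_{ji}=|B'_{ji}|^2$. The $h_{ji}$ are independent exponential variables of mean one. Since $f_l(z_i)=0$ for $l\ne i$, the three kinds of factors are, up to $O(t^2)$,
\begin{align*}
	t\,f_i(z_i)f_j(z_j)\,h_{ji}, \qquad t\,f_i(z_i)\sum_{j=1}^k h_{ji}f_j(L), \qquad t\,f_j(z_j)\sum_{i=1}^k h_{ji}f_i(L).
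\end{align*}
Each $f_i(L)$ has leading term $(-L)^{k-1}$. So the coefficient of $t^NL^{2n(k-1)}$ in the average is an explicit nonzero integer times
\begin{align}
\label{rowcol}
	\Big\langle\prod_{i,j=1}^kh_{ji}^{\mu_{ji}-1}\ \prod_{i=1}^n\Big(\sum_{j=1}^kh_{ji}\Big)\prod_{j=1}^n\Big(\sum_{i=1}^kh_{ji}\Big)\Big\rangle .
\end{align}
After division by $\prod_{i,j}(\mu_{ji}-1)!$, the first product can be absorbed into the measure. The $h_{ji}$ then become independent gamma variables with mean $\mu_{ji}$ and second moment $\mu_{ji}^2+\mu_{ji}$.

We expand the row and column sums. A variable occurs at most twice in each monomial, and it occurs twice only when both its row and its column select it. For each such variable we choose one of the two terms $\mu_{ji}^2$ and $\mu_{ji}$. The positions where $\mu_{ji}$ is chosen form a partial matching $\mathfrak m$ between the first $n$ rows and the first $n$ columns. For a given $\mathfrak m$, the remaining rows and columns select their entries freely. The normalized average \eqref{rowcol} is therefore
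\begin{align}
\label{matching}
	\sum_{\mathfrak m}\ \prod_{(j,i)\in\mathfrak m}\mu_{ji}\prod_{\substack{j\le n\\ \text{unmatched}}}\Big(\sum_{i=1}^k\mu_{ji}\Big)\prod_{\substack{i\le n\\ \text{unmatched}}}\Big(\sum_{j=1}^k\mu_{ji}\Big).
\end{align}

The last column serves to remove the incomplete matchings. We take
\begin{align*}
	\mu_{ji}=1+\eta W_{ji}\quad(i,j\le n), \qquad \mu_{jk}=\xi-\sum_{i\le n}\mu_{ji}\quad(j\le n), \qquad \mu_{ki}=1\quad(i\le k).
\end{align*}
For $\eta\in\{0,\dots,n\}$ and $\xi-n(n+1)\in\{1,\dots,n+1\}$ these are positive integers, and $N=O(n^3)$. Every row sum in \eqref{matching} equals $\xi$, and the column sums which appear there do not depend on $\xi$. So \eqref{matching} is a polynomial in $\xi$ of degree at most $n$, with constant term $\per[1+\eta W_{ji}]$. The coefficient of $\eta^n$ in this constant term is $\per\, W$.

All interpolations above use polynomially many integer nodes of polynomial size, and all numbers have polynomial bit length. We have shown:

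\begin{theorem}
\label{thm3}
Given $k$ in unary, a rational $t>0$ and a diagonal matrix $X$ with entries in $\mathbb Q(\mathrm i)$, computing $F_t(X)$ exactly at $z_i=i$ is \#P-hard under polynomial time Turing reductions.
\end{theorem}

Large norms play no role here. Multiplying the $z_i$ and $X$ by $\varepsilon$, and $t$ by $\varepsilon^2$, multiplies $F_t$ by $\varepsilon^{2kN}$. The interpolation in $t$ may use the nodes $1/(N\varepsilon^2)$ with small rational $\varepsilon$. So if the $z_i$ are part of the input, the problem stays hard for $t=1/N$, $|z_i|\le1$ and $\|X\|\le1$.

Moments of gaussian vectors with arbitrary covariance are well known to be hard, since Wick's formula produces permanents. Permanents and matrices of exponential variables also meet in Barvinok's work on contingency tables \cite{BARV}. In Theorem \ref{thm3} the covariance is scalar, and the matrix $W$ is encoded in the eigenvalues of the source alone. Unless permanents can be computed in polynomial time, no exact formula computable in polynomial time extends \eqref{AV} to diagonal sources.

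\subsection{Cost of evaluation at fixed $k$}

Finally we fix $k\ge2$, $z_i=i$ and $t=1$. We allow any source with entries in $\mathbb Q(\mathrm i)$, and let $\ell\ge N^2$ be its length in bits.

The polynomial $\D(X;B)$ has degree at most $2N$ in each real coordinate of $B$. The interpolatory quadrature rule with nodes $0,\dots,2N$ has rational weights for the gaussian measure, and it is exact in that degree. By \eqref{dual}, $F_1(X)$ is a weighted sum of $(2N+1)^{2k^2}$ determinants. It can thus be computed in time $O(\ell^{Ck^2})$ with an absolute constant $C$.

For the converse we assume the exponential time hypothesis \cite{IP}. It states that for some $\epsilon>0$ no deterministic algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\epsilon\nu})$. Grouping Boolean variables into blocks is a standard device for such bounds \cite{CYGAN}. The task here is to realize the resulting sum with a source.

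Now $r=k$ and the blocks of $B$ are scalars. Write $h_{ji}=|B_{ji}|^2$. Say that a function of $B$ \emph{has size $n$} if it equals $\det(1+T(B))$, with rational $n\times n$ matrices $S_b$ in \eqref{T}. Taking direct sums shows that sizes add under products. We need two building blocks.

First, let $w$ be a polynomial with rational coefficients, of degree at most $n$, with $w(0)=1$. Then $w(h_{ji})$ has size $n$. Indeed, take all labels equal to $i$, and let $S_b=0$ for $b\ne j$. Then $T=h_{ji}S_j$, and a companion matrix $-S_j$ gives $\det(1+hS_j)=w(h)$.

Second, for $j\ge2$ put $\hat h_{ji}=h_{11}h_{1i}h_{ji}$. For a set $\mathcal E$ of such pairs $(j,i)$ and rational numbers $\gamma_{ji}$, the function
\begin{align}
\label{linear}
	1+\sum_{(j,i)\in\mathcal E}\gamma_{ji}\hat h_{ji}
\end{align}
has size $1+2|\mathcal E|$. To see this, take one index $0$ with label $1$. For each pair in $\mathcal E$ take two new indices $u,v$ with label $i$, and set $(S_1)_{u0}=(S_1)_{0v}=1$ and $(S_j)_{vu}=\gamma_{ji}$. All other entries are zero. Then
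\begin{align*}
	T_{u0}=\bar B_{1i}B_{11}, \qquad T_{vu}=\gamma_{ji}h_{ji}, \qquad T_{0v}=\bar B_{11}B_{1i}.
\end{align*}
The only cycles of $T$ are these triangles, and they all pass through $0$. So $\det(1+T)$ equals \eqref{linear}.

Take a 3-SAT instance without repeated or empty clauses. Add dummy variables so that the number $\nu$ of variables is divisible by $k(k-1)$. Divide the variables into $k(k-1)$ equal blocks, labelled by the pairs $\beta=(j,i)$ with $j\ge2$. Number the assignments of each block by $1,\dots,Q$, where $Q=2^{\nu/(k(k-1))}$.

A clause involves distinct blocks $\beta_1,\dots,\beta_m$ with $m\le3$. For each assignment $(x_1,\dots,x_m)$ of these blocks which violates the clause, we form
\begin{align*}
	\theta=1-\frac{\sum_{l=1}^mQ^{l-1}\hat h_{\beta_l}}{\sum_{l=1}^mQ^{l-1}x_l}.
\end{align*}
There are at most $M=(2\nu)^3Q^3$ such functions, each of size at most $7$. Let $P$ be the product of their squares. It has degree at most $4M$ in each $h_{ji}$.

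Suppose that $h_{1i}=1$ for all $i$, and that all other $h_{ji}$ lie in $\{1,\dots,Q\}$. Expansions in base $Q$ with digits $1,\dots,Q$ are unique, so $\theta$ vanishes exactly when $h_{\beta_l}=x_l$ for all $l$. Hence $P>0$ at the points which encode satisfying assignments, and $P=0$ at the others.

It remains to turn the gaussian average into a sum over these points. The Laguerre polynomials $\mathsf L_l$ have rational coefficients, satisfy $\mathsf L_l(0)=1$, and are orthonormal for the weight $e^{-h}$ on $h>0$. For a positive integer $y$ put
\begin{align*}
	w_y(h)=\sum_{x=1}^{y}\sum_{l=0}^{4M}\mathsf L_l(x)\mathsf L_l(h)+\omega_y\,\mathsf L_{4M+1}(h),
\end{align*}
where the rational number $\omega_y$ is chosen so that $w_y(0)=1$. For every polynomial $\chi$ of degree at most $4M$, orthonormality gives $\int_0^\infty w_y(h)\chi(h)e^{-h}dh=\sum_{x=1}^y\chi(x)$. The $h_{ji}$ are independent, so
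\begin{align}
\label{sat}
	\Big\langle P\,\prod_{i=1}^k\Big(w_1(h_{1i})\prod_{j=2}^kw_Q(h_{ji})\Big)\Big\rangle_1
\end{align}
is the sum of $P$ over the points described above. It is positive if and only if the instance is satisfiable.

The function averaged in \eqref{sat} has size at most $14M+k^2(4M+1)$. We apply Lemma \ref{program} with $\alpha_l=-l$, interpolate at $L=0,\dots,e$, and use Lemma \ref{polar} and \eqref{dual}. This writes \eqref{sat} as an explicit linear combination of values $F_1(X)$. The Laguerre coefficients, the inverse Cauchy matrix, the number $\kappa$ and the interpolation weights are all computable in time polynomial in $kM$. So there is an absolute constant $c_0$ such that the number of sources, their bit lengths and all remaining work are at most $(kM)^{c_0}$.

An algorithm computing $F_1$ in time $O(\ell^{ck^2})$ would therefore decide 3-SAT in time
\begin{align*}
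	O\big((kM)^{c_0(ck^2+1)}\big)\ \le\ 2^{6c_0(c+k^{-2})\nu}\,\nu^{O(1)} .
\end{align*}
Here we used $k(k-1)\ge k^2/2$, and the implied constants depend on the fixed $k$. For $c=\epsilon/(24c_0)$ and $k^2\ge1/c$, the exponent is at most $\epsilon\nu/2$. This contradicts the hypothesis.

\begin{theorem}
\label{thm4}
Let $z_i=i$ and $t=1$, and let $X$ range over all square matrices with entries in $\mathbb Q(\mathrm i)$, of bit length $\ell$. There is an absolute constant $C$ such that, for each fixed $k\geq 2$, the value $F_1(X)$ can be computed exactly in time $O(\ell^{Ck^2})$. Under the exponential time hypothesis there are $c>0$ and $k_0$ such that, for each fixed $k\ge k_0$, no deterministic algorithm computes it exactly in time $O(\ell^{ck^2})$.
\end{theorem}

Under this hypothesis, direct evaluation of the dual integral of \cite{GRELA} is thus optimal up to a constant factor in the exponent. By contrast, the exponent for \eqref{AV} does not depend on $k$.

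%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Within the class of formulas defined in Sec.~2, the duality for the complex Ginibre ensemble with an arbitrary source can be shortened only by its unitary symmetry. At distinct arguments this leaves $k^2+(k-1)^2$ variables. At distinct real arguments, normal sources still need $k^2$ variables and hermitian sources need $2k-1$.

Formulas outside this class face computational obstructions. Exact evaluation with growing $k$ is \#P-hard for diagonal sources. For general sources, the exponential time hypothesis makes an exponent of order $k^2$ necessary at large fixed $k$.

All statements concern exact values at finite $N$, and they do not restrict large $N$ approximations. We have not decided whether Theorem \ref{thm3} holds for hermitian sources, or Theorem \ref{thm4} for diagonal ones. The real and quaternion dualities of \cite{LZ} are not treated here.

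\begin{thebibliography}{99}
\bibitem{NK} S.~M. Nishigaki and A. Kamenev, Replica treatment of non-Hermitian disordered Hamiltonians, J. Phys. A 35 (2002) 4571.
\bibitem{AV} G. Akemann and G. Vernizzi, Characteristic polynomials of complex random matrix models, Nucl. Phys. B 660 (2003) 532.
\bibitem{BH} E. Br\'ezin and S. Hikami, Intersection theory from duality and replica, Commun. Math. Phys. 283 (2008) 507.
\bibitem{DES} P. Desrosiers, Duality in random matrix ensembles for all $\beta$, Nucl. Phys. B 817 (2009) 224.
\bibitem{GRELA} J. Grela, Diffusion method in random matrix theory, J. Phys. A 49 (2016) 015201. Section numbers refer to the arXiv version of June 2015.
\bibitem{BGNTW} Z. Burda, J. Grela, M.~A. Nowak, W. Tarnowski and P. Warcho\l, Dysonian dynamics of the Ginibre ensemble, Phys. Rev. Lett. 113 (2014) 104102.
\bibitem{LZ} D.-Z. Liu and L. Zhang, Phase transition of eigenvalues in deformed Ginibre ensembles, arXiv:2204.13171.
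\bibitem{SS} A. Serebryakov and N. Simm, Schur function expansion in non-Hermitian ensembles and averages of characteristic polynomials, arXiv:2310.20686.
\bibitem{FOR} P.~J. Forrester, Dualities in random matrix theory, arXiv:2501.07144.
\bibitem{ASS} I. Afanasiev, M. Shcherbina and T. Shcherbina, Universality of the second correlation function of the deformed Ginibre ensemble, arXiv:2405.00617.
\bibitem{NISAN} N. Nisan, Lower bounds for non-commutative computation, Proc. 23rd ACM STOC (1991) 410.
\bibitem{FLS} M. Freedman, L. Lov\'asz and A. Schrijver, Reflection positivity, rank connectivity, and homomorphism of graphs, J. Amer. Math. Soc. 20 (2007) 37.
\bibitem{VAL1} L.~G. Valiant, Completeness classes in algebra, Proc. 11th ACM STOC (1979) 249.
\bibitem{WIEG} N.~A. Wiegmann, Necessary and sufficient conditions for unitary similarity, J. Austral. Math. Soc. 2 (1961) 122.
\bibitem{PROC} C. Procesi, The invariant theory of $n\times n$ matrices, Adv. Math. 19 (1976) 306.
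\bibitem{VAL2} L.~G. Valiant, The complexity of computing the permanent, Theoret. Comput. Sci. 8 (1979) 189.
\bibitem{BARV} A. Barvinok, Enumerating contingency tables via random permanents, Combin. Probab. Comput. 17 (2008) 1.
\bibitem{IP} R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001) 367.
\bibitem{CYGAN} M. Cygan et al., Parameterized Algorithms, Springer, 2015, Chapter 14.
\end{thebibliography}

\end{document}
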